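\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\MER}{\mathrm{MER}}
\newcommand{\MEMR}{\mathrm{MEMR}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Information-theoretic Limits of Task Sensitivity\\ in Bayesian Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian meta-learner reduces its uncertainty with data from the test task and with data from related tasks. Futami and Iwata expressed both effects as sensitivities in an exact decomposition of the epistemic uncertainty. Their decomposition leaves open how large one effect can be relative to the other. We answer this question up to universal constants for models whose likelihood ratios are at most $\Lambda$. For every hierarchical prior, the mutual information term for $M$ tasks of $N$ samples each is at least the corresponding term for a single task of $O(NM\Lambda/\ln\Lambda)$ samples. The same order of sample size recovers any fixed fraction, less than one, of the uncertainty reduction achieved by meta-learning. We then construct a classification model that shows the order $\Lambda/\ln\Lambda$ to be optimal in both statements. In this model, a sample from a different task is far more informative than a sample from the test task itself. The bounds follow from a general inequality that extends, with an optimal increase in sample size, a concavity property of Gaussian channels that is known to fail for other channels.
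\end{abstract}

\section{Introduction}
Meta-learning is used when data for the task of interest are scarce and data for similar tasks are available. In the Bayesian formulation, the task parameters are drawn from a common unknown prior, so that every task carries information about every other. A basic question is how many samples of the task of interest the other data can replace.

Xu and Raginsky \cite{xu} measured epistemic uncertainty by the minimum excess risk. Under the log loss this is a conditional mutual information, and they bounded it by the mutual information (MI) per sample between the parameter and the data. Jose, Park, and Simeone \cite{jose} obtained an analogous bound for meta-learning. Futami and Iwata \cite{futami} turned both bounds into identities by subtracting terms that they called {\bf sensitivities}. Their meta-learning identity contains sensitivities between data points of the test task as well as sensitivities between tasks.

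These results do not say how far related tasks can lower the uncertainty. A natural guess is that identical tasks are the best case, so that $M$ tasks of $N$ samples are worth at most $NM$ samples of the test task. After all, the tasks are exchangeable and share both the input distribution and the likelihood. The guess is wrong by an unbounded factor.

In this paper, we determine that factor. If likelihood ratios are at most $\Lambda$, one sample from a related task is worth at most $O(\Lambda/\ln\Lambda)$ samples from the test task. Theorem~\ref{thm:lower} makes this precise as a lower bound on the MI term of \cite{futami,jose} and as a lower bound on the epistemic uncertainty itself. Neither bound places a condition on the hyperprior or on the dimension. Theorem~\ref{thm:example} gives an example of matching order at every task size and every number of tasks.

We derive the lower bounds from a statement about arbitrary channels, Theorem~\ref{thm:general}. It compares observing a signal through several different channels with observing it repeatedly through one. Kireeva and Mourrat \cite{kireeva} showed that the natural inequality between the two holds for Gaussian channels and fails in general. Our theorem gives the optimal order of the number of repetitions that restores it.

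\section{Preliminaries}
We use the setting of \cite{futami}, and theorem numbers from that work refer to its arXiv version. The loss is the log loss, logarithms are natural, and all spaces are standard Borel.

\subsection{Bayesian Learning}
A parameter $W$ is drawn from a prior. Given $W$, the training data $Z^n=(Z_1,\dots,Z_n)$ and the test point $Z=(X,Y)$ are i.i.d.\ with density $p(z|W)=p(x)p(y|x,W)$. The {\bf minimum excess risk} satisfies \cite{xu}
\begin{align}\label{eq:mer}
\MER(n):=I(W;Y|X,Z^n)\le \frac1n I(W;Z^n).
\end{align}
The sensitivity of $Z$ to a training point is their MI conditioned on the other training points. By \cite[Theorem 1]{futami}, the gap in Eq.~\eqref{eq:mer} is a weighted sum of sensitivities.

\subsection{Bayesian Meta-learning}
A hyperparameter $U$ is drawn first. Given $U$, the parameters $W,W_1,\dots,W_M$ are i.i.d. Each $W_m$ generates $N$ samples, and $Z^{NM}$ denotes all of these. The test task $W$ generates $Z^N$ and the test point $Z$. The {\bf minimum excess meta-risk} and its upper bound from \cite{jose} are
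\begin{align}
\MEMR(N,M)&:=I(W;Y|X,Z^N,Z^{NM}),\\
\MI(N,M)&:=\frac1N I(W;Z^N|U)+\frac1{NM}I(U;Z^{NM}).
\end{align}
By \cite[Theorem 6]{futami}, their difference is a weighted sum of task sensitivities and data sensitivities. Single-task quantities such as $\MER(n)$ always refer to the marginal prior of $W$ in this model.

We call the reduction in uncertainty the {\bf gain}:
\begin{align}\label{eq:gain}
\Gain(N,M):=I(Z;Z^N,Z^{NM})=I(W;Z)-\MEMR(N,M).
\end{align}
In particular, $\Gain(n,0)=I(W;Z)-\MER(n)=\sum_{i=1}^n I(Z;Z_i|Z^{i-1})$ is the accumulated sensitivity to data of the test task.

Throughout, $\Lambda\ge16$ and
\begin{align}
\kappa:=\frac{\Lambda}{\ln\Lambda}.
\end{align}
Our main assumption is
\begin{align}\label{eq:two}
p(z|w)\le\Lambda\,p(z|w')\quad\text{for all }z,w,w'.
\end{align}
It holds in any classification model that gives each label probability at least $1/\Lambda$, for example under label noise or with bounded logits. We also use the weaker assumption
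\begin{align}\label{eq:one}
p(z|w)\le\Lambda\,p(z)\quad\text{for all }z,w,
\end{align}
where $p(z)$ is the prior predictive density. This one also covers noiseless classification with at most $\Lambda$ classes that are equally likely a priori at each input. Either assumption gives $I(W;Z)\le\ln\Lambda$.

\section{Sharp Characterization of the Value of Related Tasks}
We first state the lower bounds and then the examples that limit their improvement. Proofs are in the appendices.

\subsection{Lower Bounds for Arbitrary Priors}
Our first main result compares meta-learning with learning the test task alone.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for all $N,M\ge1$ and every model satisfying Eq.~\eqref{eq:two}.
\begin{enumerate}
\item[(i)] If $n\ge C\kappa NM$, then
\begin{align}\label{eq:mainMI}
\MI(N,M)\ge\frac1n I(W;Z^n).
\end{align}
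\item[(ii)] If $0<\epsilon\le1$ and $n\ge C\epsilon^{-1}\kappa NM$, then $\Gain(N,M)\le(1+\epsilon)\Gain(n,0)$. Equivalently,
\begin{align}\label{eq:mainMEMR}
\MEMR(N,M)\ge\MER(n)-\epsilon\bigl(\MER(0)-\MER(n)\bigr).
\end{align}
\end{enumerate}
Under Eq.~\eqref{eq:one} alone, (ii) holds with $\epsilon^{-7/2}$ in place of $\epsilon^{-1}$.
\end{theorem}

Part (i) compares the leading terms of the two identities in \cite{futami}, and it has no error term. Part (ii) limits the combined effect of the task and data sensitivities: they cannot push the uncertainty below the right-hand side of Eq.~\eqref{eq:mainMEMR}.

\subsection{Transposed Matrix Model}\label{sec:example}
We now construct a model in which the factor $\kappa$ is needed. Let $k=2^\nu$ and let $r\ge1$ be an integer.
\begin{itemize}
\item The hyperparameter consists of $r$ independent uniform matrices $A_1,\dots,A_r\in\mathbb{F}_2^{\nu\times\nu}$.
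\item A task parameter is $W=(W(1),\dots,W(r))$, where independent fair coins set $W(i)=A_i$ or $W(i)=A_i^\top$.
\item The input $(i,x)$ is uniform on $\{1,\dots,r\}\times(\mathbb{F}_2^\nu\setminus\{0\})$. We call $i$ its block.
\item With probability $1/2$ the label is the clean label $W(i)x$. Otherwise it is uniform on $\mathbb{F}_2^\nu$.
\end{itemize}
This is a classification problem with $k$ classes whose likelihood ratios are at most $k+1$.

Within a task, $Ax$ and $Ax'$ are independent unless $x=x'$. Across tasks, the labels $y=Ax$ and $y'=A^\top x'$ always share the bit $x'^\top y=x^\top y'$. For $r=1$, the sensitivity of the test point to a single sample of its own task is therefore at most $\ln k/(k-1)$. Its sensitivity to a single sample of another task is at least $1/128$. Both bounds are proved in Appendix~\ref{app:examples}. Increasing $r$ carries this gap over to any sample size.

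\begin{theorem}\label{thm:example}
Let $\Lambda\ge2^{17}$ and $N,M\ge1$. For suitable $k$ and $r$, the model above satisfies Eq.~\eqref{eq:two}, and for every $1\le n\le2^{-14}\kappa NM$,
\begin{align}
\Gain(N,M)>2\,\Gain(n,0).
\end{align}
If $M\ge2$, then also $\MI(N,M)<\frac1nI(W;Z^n)$ for all these $n$.
\end{theorem}

Thus $\kappa NM$ is the optimal order in Theorem~\ref{thm:lower}(i). It is also optimal in Theorem~\ref{thm:lower}(ii) for each fixed $\epsilon$, under either assumption. Without a restriction on the likelihood, no finite factor suffices.

\subsection{Necessity of the Error Term}
In contrast with Eq.~\eqref{eq:mainMI}, the comparison in Eq.~\eqref{eq:mainMEMR} cannot be made exact.

\begin{proposition}\label{prop:eps}
For every integer $K\ge1$ and all sufficiently large $N$, there is a model with binary labels and likelihood ratios at most $3$ in which $\MEMR(N,1)<\MER(KN)$.
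\end{proposition}

For large $K$, the MI terms in this example are ordered as in Eq.~\eqref{eq:mainMI}. Subtracting the sensitivities reverses their order.

\section{Sharp Comparison for General Channels}
Theorem~\ref{thm:lower} uses the hierarchical model only through the fact that all tasks have the same marginal prior. We now state the inequality behind it.

\subsection{Comparison of Total Sensitivities}
Let $Z_1,\dots,Z_s$ be conditionally independent given a signal $\Theta$, with possibly different likelihoods $p_j(z|\theta)$. Their total correlation $\TC$ is the KL divergence between their joint law and the product of their marginals. By the chain rule,
\begin{align}\label{eq:tc}
\TC(Z_1,\dots,Z_s)=\sum_{j=1}^s I(Z_j;Z^{j-1})=\sum_{j=1}^s I(\Theta;Z_j)-I(\Theta;Z_1,\dots,Z_s).
\end{align}
It is thus the sum of the sensitivities $I(Z_j;Z_i|Z^{i-1})$ over all $i<j$. We write $Z_j^{\times n}$ for $n$ conditionally independent copies of $Z_j$. The first expression in Eq.~\eqref{eq:tc} shows that $\TC(Z_j^{\times n})/n$ is nondecreasing in $n$.

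\begin{theorem}\label{thm:general}
(a) Suppose that each $p_j$ satisfies Eq.~\eqref{eq:one}. For every integer $B\ge2$ and every $n\ge50B^5\kappa s$,
\begin{align}\label{eq:approx}
\TC(Z_1,\dots,Z_s)\le\Bigl(1+\frac6{B^2}\Bigr)\sum_{j=1}^s\frac{\TC(Z_j^{\times n})}{n}.
\end{align}
(b) Suppose that each $p_j$ satisfies Eq.~\eqref{eq:two}. There is a universal constant $C_0$ such that, for $n\ge C_0\kappa s$, Eq.~\eqref{eq:approx} holds with the prefactor $1$. Equivalently,
\begin{align}\label{eq:exact}
I(\Theta;Z_1,\dots,Z_s)\ge\frac1n\sum_{j=1}^s I(\Theta;Z_j^{\times n}).
\end{align}
\end{theorem}

Theorem~\ref{thm:example} shows that the order $\kappa s$ is optimal here too, for $s\ge2$. We have not optimized the constants.

\subsection{Relation to Gaussian Channels}
For additive Gaussian channels, Eq.~\eqref{eq:exact} holds already with $n=s$, because the MI is jointly concave in the signal-to-noise ratios \cite{lamarca,payaro}. This suggests replacing each sample by a Gaussian observation of the function $p_j(\cdot|\Theta)/p_j(\cdot)$, using concavity, and converting back to samples. That argument loses $\kappa$ twice. It needs $n$ of order $\kappa s$, and it also leaves a prefactor of order $\kappa$ in Eq.~\eqref{eq:approx}.

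We remove the prefactor in two steps. First, we let the Gaussian channel carry a {\bf surrogate} for the likelihood, chosen by a variational problem. Its first-order condition, combined with reverse hypercontractivity, bounds both the quadratic Gaussian quantity and the cost of the surrogate by a log-loss gain (Lemma~\ref{lem:surrogate}). This proves (a). Second, we extract from the data a variable that contains little information but retains most of their predictive value (Lemma~\ref{lem:summary}). Applying (a) conditionally on this variable makes the remaining error small enough to be absorbed, which proves (b).

\section{Related Work}
The quantities studied here come from \cite{xu,jose,futami}. Lower bounds for meta-learning include the minimax bounds of Lucas et al.\ \cite{lucas} and the distribution-dependent bounds of Konobeev et al.\ \cite{konobeev} for Gaussian linear models. Ours hold for each prior and are expressed through the single-task learning curve of that same prior. Hanneke and Kpotufe \cite{hanneke} observed in transfer learning that a favorable source distribution can be more useful than the target distribution. In our example, source and target are exchangeable and have the same input distribution.

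The closest mathematical work is that of Kireeva and Mourrat \cite{kireeva}. They deduced Eq.~\eqref{eq:exact} with $n=s=2$ for Gaussian channels from \cite{lamarca,payaro}, and they refuted it for Bernoulli channels. In particular, the observation that two different channels can share more information than two copies of one channel is theirs. Theorems~\ref{thm:example} and~\ref{thm:general} determine the size of this failure, measured in samples, for any number of channels. To our knowledge, its order had not been determined. For a single channel, Gorle and Weissman \cite{gorle} relate concavity in a Poissonized sample size to the dependence between two predictions.

Several of our tools have precedents. Replacing channels one at a time is the usual tensorization argument for the less-noisy order; see \cite{polyanskiy}. Liu, van Handel, and Verd\'u \cite{liu} smooth test functions by reverse hypercontractivity to prove converses. Conditioning on a small amount of extra data is the idea of the pinning lemma \cite{montanari}. The bilinear identity in Sec.~\ref{sec:example} is the one behind Blom's key distribution scheme \cite{blom}.

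\section{Conclusion}
We showed that, with likelihood ratios at most $\Lambda$, a sample from a related task can be worth on the order of $\Lambda/\ln\Lambda$ samples from the test task, and no more. This settles the order by which task sensitivity can outweigh data sensitivity when both are measured in samples. We have not determined the optimal joint dependence on $\epsilon$ and $\Lambda$ in Theorem~\ref{thm:lower}(ii). Our assumptions also exclude unbounded likelihood ratios, such as those of Gaussian regression with random inputs.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
We deduce the result from Theorem~\ref{thm:general}, with $\Theta=(U,W,W_1,\dots,W_M)$. For any task, the parameter and $n$ samples have the same joint law as $(W,Z^n)$.

For (i), the tasks are independent given $U$, so
\begin{align}\label{eq:MIidentity}
I(\Theta;Z^{NM})=I(U;Z^{NM})+M\,I(W;Z^N|U)=NM\cdot\MI(N,M).
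\end{align}
Apply Eq.~\eqref{eq:exact} to the $s=NM$ samples in $Z^{NM}$ and divide by $s$.

For (ii), let $s_0=N(M+1)\le2NM$. Append $r=\lceil3s_0/\epsilon\rceil$ further samples of the test task to $(Z^N,Z^{NM})$. The total number of samples $s=s_0+r$ satisfies $s\le5s_0/\epsilon$ and $s/r\le1+\epsilon/3$. In the first sum of Eq.~\eqref{eq:tc}, each appended sample contributes at least $\Gain(N,M)$. The same formula gives $\TC(Z^n)/n\le\Gain(n,0)$. Theorem~\ref{thm:general}(b) therefore yields
\[
r\,\Gain(N,M)\le s\,\Gain(n,0)\qquad\text{for }n\ge C_0\kappa s,
\]
which proves (ii). Under Eq.~\eqref{eq:one}, use Theorem~\ref{thm:general}(a) with $B=\lceil\sqrt{18/\epsilon}\,\rceil$ instead. The resulting factor is at most $(1+\epsilon/3)^2\le1+\epsilon$, and $B^5s=O(\epsilon^{-7/2}NM)$. \qed

\section{Proofs of Theorem~\ref{thm:example} and Proposition~\ref{prop:eps}}\label{app:examples}
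\begin{proof}[Proof of Theorem~\ref{thm:example}]
Inputs are independent of each other and of the parameters. The MI between two disjoint sets of samples thus equals the MI between their labels given all the inputs.

Consider first $n$ samples of the test task. Replacing all labels by clean labels can only increase the gain. The matrices $W(i)$ are independent and uniform. Hence the clean test label $W(i)x$ is independent of the clean training labels unless $x$ lies in the span of the training inputs in block $i$. The number $J$ of these inputs is binomial with parameters $n$ and $1/r$, and they span at most $2^J-1$ nonzero vectors. Therefore
\begin{align}\label{eq:own}
\Gain(n,0)\le\frac{\ln k}{k-1}\,\E[2^J-1]=\frac{\ln k}{k-1}\Bigl(\bigl(1+\tfrac1r\bigr)^n-1\Bigr).
\end{align}

Next, fix inputs $(i,x)$ and $(i,x')$ in the same block but from different tasks. Let $Y,Y'$ be their labels, and consider the event $x'^\top Y=x^\top Y'$. There are three cases.
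\begin{itemize}
\item Both labels are clean and the coins for block $i$ differ. This case has probability $1/8$, and the event is then certain.
\item Both labels are clean and the coins agree. The event is a homogeneous linear equation in $A_i$, so it has probability at least $1/2$.
\item At least one label was drawn uniformly. The event has probability $1/2$.
\end{itemize}
The event thus has probability at least $9/16$, whereas it has probability $1/2$ under the product of the marginals. Pinsker's inequality gives $I(Y;Y')\ge2(1/16)^2=1/128$. If $O$ consists of $\ell\le r$ samples from tasks other than that of $Z$, it follows that
\begin{align}\label{eq:cross}
I(Z;O)\ge\frac{1-(1-1/r)^\ell}{128}\ge\frac{\ell}{256r}.
\end{align}

Let $k$ be the power of two in $(\Lambda/4,\Lambda/2]$. Then $k+1\le\Lambda$, $k\ge2^{16}$, and $k/\ln k\ge\max\{2^{12},\kappa/4\}$. Put $r=\lfloor2^{-12}NMk/\ln k\rfloor$. We have $r\ge NM$, and $r\ge n$ for every $n$ in the theorem. Eqs.~\eqref{eq:own} and~\eqref{eq:cross} give
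\[
\Gain(n,0)\le\frac{(e-1)\ln k}{k-1}<\frac{2\ln k}{k},\qquad
\Gain(N,M)\ge\frac{NM}{256r}\ge\frac{16\ln k}{k}.
\]
This proves the first claim.

For the second, order $Z^{NM}$ by task. Each sample of task $m$ is preceded by $N(m-1)$ samples of other tasks. For $M\ge2$, Eqs.~\eqref{eq:tc} and~\eqref{eq:cross} give
\[
\frac{\TC(Z^{NM})}{NM}\ge\frac{N(M-1)}{512r}\ge\frac{NM}{1024r}\ge\frac{4\ln k}{k}>\Gain(n,0)\ge\frac{\TC(Z^n)}{n}.
\]
Subtract both ends from $I(W;Z)$ and use Eqs.~\eqref{eq:tc} and~\eqref{eq:MIidentity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Let $U$ be binomial with parameters $2$ and $1/2$. Given $U$, let $W=(W(1),W(2))$ be uniform among the binary vectors with $U$ ones. Marginally, $W(1)$ and $W(2)$ are independent fair bits. The input is $X=2$ with probability $\alpha=1/(10KN)$ and $X=1$ otherwise. The label is $W(X)$, flipped with probability $1/4$. Let $c>0$ be the capacity of this binary symmetric channel.

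Considering the event that the test input is $2$ and no training input is $2$, we obtain
\[
\MER(KN)\ge\alpha(1-\alpha)^{KN}c\ge0.9\,\alpha c.
\]
Now let $O$ be the data of the test task and of one related task $W_1$, and put $R=(W(1),W_1(1))$. Majority votes recover $R$ from $O$ with an error probability that is exponentially small in $N$. Fano's inequality gives $H(R|O)=o(1/N)$. With probability $1/4$ the two bits of $R$ differ. In that case $U=1$, and $R$ determines $W$. Consequently,
\[
\MEMR(N,1)\le H(R|O)+I(W;Z|R)\le o(1/N)+0.75\,\alpha c.
\]
For fixed $K$ and large $N$, this is less than $0.9\,\alpha c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}(a)}
\subsection{Reduction and Notation}\label{app:setup}
For both parts of the theorem, it suffices to prove the total correlation inequality when all variables are finite. Indeed, the left-hand side of Eq.~\eqref{eq:approx} is the supremum of its values over finite quantizations of the outputs. Quantization preserves Eqs.~\eqref{eq:two} and~\eqref{eq:one} and cannot increase the right-hand side. Once the outputs are finite, replace $\Theta$ by the cell of a fine grid that contains the vector $(p_j(z|\Theta))_{j,z}$, and replace the likelihoods by their conditional means given that cell. This preserves the marginals and both assumptions. Both sides converge as the mesh tends to zero. We discard values of probability zero and write $\pi$ for the prior of $\Theta$.

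We use three published facts. Here $\xi,\xi',\xi_1,\dots,\xi_s$ are independent standard Gaussian vectors, independent of $\Theta$, and $a,a_1,\dots,a_s$ are vector-valued functions of $\Theta$.
\begin{enumerate}
\item[(G1)] The map $(t_1,\dots,t_s)\mapsto I\bigl(\Theta;(\sqrt{t_j}\,a_j+\xi_j)_{j\le s}\bigr)$ is concave on $[0,\infty)^s$ \cite[Theorem 5]{payaro}; see also \cite{lamarca,kireeva}.
\item[(G2)] If $G_t=\sqrt t\,a+\xi$, then $\frac{d}{dt}I(\Theta;G_t)=\frac12\E\|a-\E[a|G_t]\|^2$ \cite{guo}.
\item[(G3)] If $g$ is positive, bounded, and bounded away from zero, then
\[
\E\ln\E\Bigl[g\bigl(\tfrac{\xi+\xi'}{\sqrt2}\bigr)^2\Bigm|\xi\Bigr]\ge2\ln\E g(\xi).
\]
This is Gaussian reverse hypercontractivity \cite{borell} from $L^{1/2}$ to $L^0$ at correlation $1/\sqrt2$, applied to $g^2$.
\end{enumerate}

An {\bf observation} is the output of a channel from $\Theta$, together with a fixed reference law. Distinct observations are conditionally independent given $\Theta$. For a law $\mu$ of $\Theta$, let $\D_\mu(O_1,\dots,O_k)$ be the KL divergence between the joint law of the observations under $\mu$ and the product of their reference laws. We write $\D$ for $\D_\pi$. The reference law of a sample is always its marginal under $\pi$, so $\D=\TC$ on samples. The chain rule reads
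\begin{align}\label{eq:chain}
\D_\mu(O,O')=\D_\mu(O)+\E_\mu\,\D_{\mu(\cdot|O)}(O').
\end{align}
It implies the following {\bf replacement rule}. If a function $c$ satisfies $\D_\mu(O')\le\D_\mu(O'')+\E_\mu c(\Theta)$ for all $\mu$, then for any list $O$ of further observations,
\begin{align}\label{eq:replace}
\D(O,O')\le\D(O,O'')+\E c(\Theta).
\end{align}
Divergence from a product law is superadditive, so $\D_\mu(Z^{\times r})\ge r\D_\mu(Z)$ for a sample $Z$. Together with Eq.~\eqref{eq:chain}, this gives
\begin{align}\label{eq:copies}
\D(O,Z^{\times r})\ge r\,I(Z;O).
\end{align}

For $a,b\ge0$, put $d(a,b)=a\ln(a/b)-a+b$, with $d(0,b)=b$, and put $\psi(a)=d(a,1)$. The function $d$ is jointly convex and homogeneous of degree one.

\begin{lemma}\label{lem:scalar}
We have $d(a,b)\ge(\sqrt a-\sqrt b)^2$, and $\psi(a)\ge\frac14a\ln a$ for $a\ge2$. If $K\ge4$, $B\ge1$, $0\le a\le K$, and $0\le b\le Ba$, then
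\begin{align}\label{eq:scalar}
(b-1)^2\le5B^2\frac{K}{\ln K}\bigl(\psi(a)+d(a,b)\bigr).
\end{align}
\end{lemma}
\begin{proof}
The first claim follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$. For the second, $\frac34a\ln a-a+1$ is positive at $2$ and increasing on $[2,\infty)$. If $a\ge2$, then $a/\ln a\le K/\ln K$, so $(b-1)^2\le B^2a^2\le4B^2(K/\ln K)\psi(a)$. If $a<2$, then
\[
(b-1)^2\le(\sqrt{2B}+1)^2(\sqrt b-1)^2\le12B\bigl(\psi(a)+d(a,b)\bigr),
\]
and $5K/\ln K>12$.
\end{proof}

Until Sec.~\ref{app:assemble}, we fix one channel, with output $Z$ and marginal $p$. Write $\av g=\sum_zp(z)g(z)$ and $\|g\|^2=\av{g^2}$. For functions of two outputs, $\av\cdot$ is the average under $p\otimes p$. Put $f_\theta(z)=p(z|\theta)/p(z)$, so that $f_\theta\le\Lambda$ and $\av{f_\theta}=1$.

A {\bf surrogate} is a function $v_\theta(z)\ge0$ that is positive exactly where $f_\theta(z)$ is. It need not be normalized. We define its cost and its Gaussian observation by
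\begin{align}
\Delta_\mu=\E_\mu\av{d(f_\Theta,v_\Theta)},\qquad G_t=\sqrt t\,(v_\Theta-1)+\xi.
\end{align}
Here $\xi$ is standard Gaussian in the Euclidean space $L^2(p)$, and its law is the reference law of $G_t$. Let $\Delta=\Delta_\pi$ and
\begin{align}\label{eq:F}
F(t):=\D(G_t)=\frac t2\E\|v_\Theta-1\|^2-I(\Theta;G_t).
\end{align}

\subsection{Comparison of Samples and Gaussian Observations}
\begin{lemma}\label{lem:up}
For every surrogate and every $\mu$, we have $\D_\mu(Z)\le\D_\mu(G_2)+2\Delta_\mu$.
\end{lemma}
\begin{proof}
Let $q=\E_\mu f_\Theta$ and $u=\E_\mu v_\Theta$. Direct expansion gives
\[
2d(q,u)+(u-1)^2-\psi(q)=d(q,u^2)\ge0.
\]
By convexity of $d$, it follows that $\D_\mu(Z)=\av{\psi(q)}\le2\Delta_\mu+\|u-1\|^2$. The divergence of any law from the standard Gaussian is at least half the squared norm of its mean. Hence $\|u-1\|^2\le\D_\mu(G_2)$.
\end{proof}

The reverse comparison is the only step of part (a) that uses the bound on $f$.

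\begin{lemma}\label{lem:down}
Let $B\ge2$ and $h=1/(8B^3\kappa)$. If $v\le Bf$, then for every $\mu$,
\[
\D_\mu(G_h)\le\D_\mu(Z^{\times2})+\Delta_\mu.
\]
\end{lemma}
\begin{proof}
Let $q$ and $u$ be as above, and put $q_2=\E_\mu[f_\Theta\otimes f_\Theta]$ and $u_2=\E_\mu[v_\Theta\otimes v_\Theta]$. The right-hand side of the claim is $T:=\av{\psi(q_2)}+\Delta_\mu$, and superadditivity gives $2\av{\psi(q)}\le\av{\psi(q_2)}$.

We split the coordinates into $E=\{z:q(z)\ge\sqrt\Lambda\}$ and its complement. For independent $\Theta,\Theta'$ with law $\mu$, let
\[
R=\av{\one_{E^c}(v_\Theta-1)(v_{\Theta'}-1)}.
\]
The restriction of $G_h$ to $E^c$ has $\chi^2$ divergence $\E e^{hR}-1$ from its reference law, and this bounds its KL divergence. For the restriction to $E$, we use Eq.~\eqref{eq:chain} and convexity of the KL divergence. This gives
\begin{align}\label{eq:split}
\D_\mu(G_h)\le\E e^{hR}-1+\frac h2\E_\mu\av{\one_E(v_\Theta-1)^2}.
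\end{align}

On $E$ we have $\E_\mu(v_\Theta-1)^2\le B^2\Lambda q+1\le2B^2\Lambda q$ and $\psi(q)\ge\frac18q\ln\Lambda$. The last term of Eq.~\eqref{eq:split} is thus at most
\begin{align}\label{eq:t1}
8hB^2\kappa\av{\psi(q)}\le\frac{T}{2B}.
\end{align}
Next, $u\le Bq$ and $\av{d(q,u)}\le\Delta_\mu$. Eq.~\eqref{eq:scalar} with $K=\Lambda$ gives
\begin{align}\label{eq:t2}
\E R=\av{\one_{E^c}(u-1)^2}\le5B^2\kappa T.
\end{align}

To bound $\E R^2$, we first note that for each $\theta$,
\[
\av{d(f_\theta\otimes f_\theta,v_\theta\otimes v_\theta)}=2\av{d(f_\theta,v_\theta)}+(\av{v_\theta}-1)^2\le4B\av{d(f_\theta,v_\theta)}.
\]
The inequality uses $(\av{v_\theta}-1)^2\le(\sqrt B+1)^2d(1,\av{v_\theta})\le3B\av{d(f_\theta,v_\theta)}$. By convexity, $\av{d(q_2,u_2)}\le4B\Delta_\mu$. We also have $u_2\le B^2q_2$, and $q_2\le\Lambda^{3/2}$ on $E^c\times E^c$. Eq.~\eqref{eq:scalar}, with $K=\Lambda^{3/2}$ and $B^2$ in place of $B$, yields
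\[
\av{\one_{E^c\times E^c}(u_2-1)^2}\le\frac{40}{3}B^5\kappa\sqrt\Lambda\,T.
\]
Now $\E R^2=\av{\one_{E^c\times E^c}\Gamma^2}$, where $\Gamma(z,z')=(u_2(z,z')-1)-(u(z)-1)-(u(z')-1)$. Since $B^3\sqrt\Lambda\ge32$, we obtain
\begin{align}\label{eq:t3}
\E R^2\le3\av{\one_{E^c\times E^c}(u_2-1)^2}+6\,\E R\le41B^5\kappa\sqrt\Lambda\,T.
\end{align}

Finally, $|R|\le\max_\theta\|v_\theta-1\|^2\le2B^2\Lambda$, so $e^{h|R|}\le\Lambda^{1/8}$. We apply $e^x\le1+x+\frac12x^2e^{|x|}$ in Eq.~\eqref{eq:split} and use Eqs.~\eqref{eq:t1}--\eqref{eq:t3}:
\[
\D_\mu(G_h)\le\frac TB\Bigl(\frac12+\frac58+\frac{41}{128}\cdot\frac{\ln\Lambda}{\Lambda^{3/8}}\Bigr).
\]
This is at most $T$, because $\Lambda^{-3/8}\ln\Lambda\le8/(3e)<1$ and $B\ge2$.
\end{proof}

\subsection{Choice of the Surrogate}
\begin{lemma}\label{lem:surrogate}
For every $t>0$ and $B\ge2$, there is a surrogate $v\le Bf$ such that
\begin{align}\label{eq:key}
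I(Z;G_{2t})\ge2\Delta+\Bigl(1-\frac1{B^2}\Bigr)\frac{2F(t)}{t}.
\end{align}
\end{lemma}
\begin{proof}
Put $\beta=1-1/B$, and choose $v$ to minimize $\Delta+\beta F(t)/t$ over all surrogates. A minimizer exists, since $F(t)$ is smooth in $v$ and nonnegative, while $\Delta$ diverges when any free coordinate of $v$ tends to $0$ or $\infty$. Define the random functions of $z$
\[
\eta=\E[v_\Theta|G_t]-1,\qquad\varphi=1+\beta\eta\ge1/B.
\]

We first compute the gradient of $F(t)$. Write $a_\theta=\sqrt t\,(v_\theta-1)$. Then $F(t)=\E[\mathcal L(\xi)\ln\mathcal L(\xi)]$, where $\mathcal L(y)=\sum_\theta\pi(\theta)\exp(\av{a_\theta y}-\|a_\theta\|^2/2)$. Differentiation and Gaussian integration by parts in $L^2(p)$ give
\[
\nabla_{a_\theta}F(t)=\pi(\theta)\,\E[\xi\ln\mathcal L(a_\theta+\xi)]=\pi(\theta)\,\E[\nabla\ln\mathcal L(a_\theta+\xi)]=\pi(\theta)\sqrt t\,\E[\eta|\Theta=\theta].
\]
The derivative of the objective with respect to a free coordinate $v_\theta(z)$ is therefore
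\[
\pi(\theta)p(z)\Bigl(1-\frac{f_\theta(z)}{v_\theta(z)}+\beta\,\E[\eta(z)|\Theta=\theta]\Bigr).
\]
It vanishes at the minimizer, so
\begin{align}\label{eq:foc}
f_\Theta=v_\Theta\,\E[\varphi|\Theta].
\end{align}
This identity also holds where $f=v=0$, and it implies $v\le Bf$.

We now build a predictor of $Z$ from $G_{2t}$. Write $\varphi(z,y)$ for the value of $\varphi(z)$ when $G_t=y$, and set
\[
\Phi(z,y)=\E\Bigl[\varphi\bigl(z,\tfrac{y+\xi'}{\sqrt2}\bigr)^2\Bigr].
\]
Given $\Theta$, the vector $(G_{2t}+\xi')/\sqrt2$ has the law of $G_t$. Hence $\E\av{\Phi(\cdot,G_{2t})}=\E\av{\varphi^2}$, and (G3) gives
\[
\E[\ln\Phi(z,G_{2t})|\Theta]\ge2\ln\E[\varphi(z)|\Theta].
\]
We use the variational inequality $\KL(P\|Q)\ge\E_P\ln\Phi-\E_Q\Phi+1$, with $P$ the joint law of $(Z,G_{2t})$ and $Q$ the product of its marginals. Together with Eq.~\eqref{eq:foc}, it yields
\begin{align*}
I(Z;G_{2t})&\ge2\,\E\av{f_\Theta\ln(f_\Theta/v_\Theta)}-\E\av{\varphi^2-1}\\
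&=2\Delta+2\,\E\av{f_\Theta-v_\Theta}-\E\av{2\beta\eta+\beta^2\eta^2}.
\end{align*}
By Eq.~\eqref{eq:foc} again, $\E\av{f_\Theta-v_\Theta}=\beta\,\E\av{v_\Theta\eta}=\beta\,\E\av{\eta+\eta^2}$. The terms linear in $\eta$ cancel, which leaves
\[
I(Z;G_{2t})\ge2\Delta+(2\beta-\beta^2)\E\|\eta\|^2=2\Delta+(1-B^{-2})\E\|\eta\|^2.
\]
With $v$ held fixed, (G1), (G2), and Eq.~\eqref{eq:F} show that $F$ is convex and that $F'(t)=\frac12\E\|\eta\|^2$. Since $F(0)=0$, we have $\E\|\eta\|^2\ge2F(t)/t$.
\end{proof}

\subsection{Completion of the Proof}\label{app:assemble}
Set $t=2s$. For each channel $j$, take the surrogate of Lemma~\ref{lem:surrogate}, and denote its quantities by $G^j$, $F_j$, and $\Delta_j$. Lemma~\ref{lem:up} and $s$ applications of Eq.~\eqref{eq:replace} give
\[
\TC(Z_1,\dots,Z_s)\le\D(G_2^1,\dots,G_2^s)+2\sum_j\Delta_j.
\]
As in Eq.~\eqref{eq:F}, the quantity $\D(G^1_{t_1},\dots,G^s_{t_s})$ is a linear function of $(t_1,\dots,t_s)$ minus an MI. It is convex by (G1). The point $(2,\dots,2)$ is the average of the $s$ points that have one coordinate equal to $t$ and the others equal to zero. Therefore
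\begin{align}\label{eq:decouple}
\TC(Z_1,\dots,Z_s)\le\sum_j\Bigl(2\Delta_j+\frac{2F_j(t)}{t}\Bigr)\le\frac1{1-B^{-2}}\sum_jI(Z_j;G^j_{2t}).
\end{align}

It remains to bound each summand, so we drop the index $j$. Let $\ell=\lceil2t/h\rceil\le33B^3\kappa s$ and $r=B^2\ell$. From $\ell$ copies of $G_h$ we can produce $G_{2t}$ by summing, rescaling, and adding independent Gaussian noise. This operation maps the reference law to the reference law. Eq.~\eqref{eq:copies}, data processing, and $\ell$ applications of Lemma~\ref{lem:down} with Eq.~\eqref{eq:replace} give
\[
r\,I(Z;G_{2t})\le\D(G_{2t},Z^{\times r})\le\D(G_h^{\times\ell},Z^{\times r})\le\TC(Z^{\times(r+2\ell)})+\ell\Delta.
\]
By Eq.~\eqref{eq:key}, $\Delta\le\frac12I(Z;G_{2t})$, so the last term can be moved to the left. Also, $r+2\ell=(B^2+2)\ell\le50B^5\kappa s\le n$. Since $\TC(Z^{\times n})/n$ is nondecreasing,
\[
I(Z;G_{2t})\le\frac{B^2+2}{B^2-1/2}\cdot\frac{\TC(Z^{\times n})}{n}.
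\]
Substitute this into Eq.~\eqref{eq:decouple}. With $x=B^{-2}\le1/4$, the prefactor is $\frac{1+2x}{(1-x)(1-x/2)}\le1+6x$. \qed

\section{Proof of Theorem~\ref{thm:general}(b)}
We remain in the finite setting of Sec.~\ref{app:setup} and now assume Eq.~\eqref{eq:two}. Let $S_1,S_2,\dots$ be conditionally independent copies of the batch $(Z_1,\dots,Z_s)$. Put $L=\lceil\sqrt\Lambda\,\rceil$. Given $S_1$, draw $V=(V_1,\dots,V_L)$ i.i.d.\ from the posterior predictive law $p(S_2|S_1)$, independently of everything else. Data processing and the conditional independence of the $V_l$ give
\begin{align}\label{eq:rate}
I(\Theta;V)\le I(S_1;V)\le L\,I(S_1;S_2).
\end{align}
The next lemma shows that $V$ predicts almost as well as $S_1$ whenever a second batch helps little.

\begin{lemma}\label{lem:summary}
For a fresh sample $Z$ from any of the channels,
\[
I(Z;V)\ge I(Z;S_1)-200\,I(Z;S_2|S_1).
\]
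\end{lemma}
\begin{proof}
Let $q_a$ and $q_{a,b}$ be the predictive laws of $Z$ given $S_1=a$ and given $(S_1,S_2)=(a,b)$. Since $Z-S_1-V$ is a Markov chain and $p(Z|V)$ is the best predictor based on $V$,
\begin{align}\label{eq:loss}
I(Z;S_1)-I(Z;V)\le\E\,\KL\Bigl(q_{S_1}\Bigm\|\frac1L\sum_lq_{V_l}\Bigr).
\end{align}
Fix a value $z$, condition on $S_1=a$, and put
\[
x_l=\frac{q_{V_l}(z)}{q_a(z)},\qquad y_l=\frac{q_{a,V_l}(z)}{q_a(z)}.
\]
These pairs are i.i.d., $\E y_l=1$, and $x_l\ge1/\Lambda$ by Eq.~\eqref{eq:two}. Let $\bar x$ and $\bar y$ be their averages over $l$.

For $x\ge1/\Lambda$ and $y\ge0$, put $\delta=\psi(y)+d(y,x)$. We claim that
\begin{align}\label{eq:triangle}
d(1,x)\le18\delta+\one\{y<1/2\}\ln\Lambda.
\end{align}
Lemma~\ref{lem:scalar} gives $(\sqrt x-1)^2\le2\delta$. If $x\ge1/16$, then $-\ln x\le2(x^{-1/2}-1)$ implies $d(1,x)\le(1+2/\sqrt x)(\sqrt x-1)^2\le18\delta$. If $x<1/16$, then $\delta\ge1/4$ and $d(1,x)\le\ln(1/x)\le\ln\Lambda$. If in addition $y\ge1/2$, then
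\[
d(y,x)=\psi(y)+x-1+y\ln(1/x)\ge\tfrac12\ln(1/x)-1,
\]
so $\ln(1/x)\le2\delta+2\le10\delta$. This proves Eq.~\eqref{eq:triangle}.

Next we show that
\begin{align}\label{eq:tail}
\Pr(\bar y<1/2)\le\frac{160\,\E\psi(y_1)}{\ln\Lambda}.
\end{align}
We may assume $\E\psi(y_1)\le\frac1{32}\ln\Lambda$, since otherwise the right-hand side exceeds $1$. Let $y_l'=\min\{y_l,\sqrt\Lambda\}$. Lemma~\ref{lem:scalar} gives $\E[y_1-y_1']\le8\,\E\psi(y_1)/\ln\Lambda\le1/4$, so $\E y_1'\ge3/4$. Eq.~\eqref{eq:scalar} with $K=\sqrt\Lambda$ and $B=1$, together with $\psi(y_1')\le\psi(y_1)$, gives
\[
\mathrm{Var}(y_1')\le\E(y_1'-1)^2\le\frac{10\sqrt\Lambda}{\ln\Lambda}\,\E\psi(y_1).
\]
Chebyshev's inequality bounds $\Pr(\bar y<1/2)$ by $16\,\mathrm{Var}(y_1')/L$, which proves Eq.~\eqref{eq:tail}.

Apply Eq.~\eqref{eq:triangle} to $(\bar x,\bar y)$. Convexity and Eq.~\eqref{eq:tail} give
\[
\E\,d(1,\bar x)\le178\,\E\psi(y_1)+18\,\E\,d(y_1,x_1).
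\]
Now sum over $a$ and $z$ with weights $\Pr(S_1=a)q_a(z)$. The left-hand side becomes the right-hand side of Eq.~\eqref{eq:loss}. Since $(S_1,V_1)$ has the law of $(S_1,S_2)$, the two expectations on the right become $I(Z;S_2|S_1)$ and $I(Z;S_1|S_2)$. These are equal by symmetry.
\end{proof}

We now prove part (b). Let $T_i$ be the total correlation of all $is$ samples in $S_1,\dots,S_i$, with $T_0=0$. For fresh samples $Z_j$, put
\[
g_i=\sum_jI(Z_j;S_1,\dots,S_i),\qquad g_V=\sum_jI(Z_j;V),\qquad Q=\sum_j\frac{\TC(Z_j^{\times n})}{n}.
\]
We must show that $Q\ge T_1$.

By Eq.~\eqref{eq:tc}, $g_i\le T_{i+1}-T_i\le g_{i+1}$. Hence $T_i/i$ is nondecreasing, and $\sigma:=T_4/4-T_1$ is nonnegative. We bound every error in terms of $\sigma$. We have $g_1\ge T_1$ and $T_4\ge T_2+2g_2\ge2T_1+2g_2$, so $g_2-g_1\le2\sigma$. Moreover, $I(S_1;S_2)=T_2-2T_1\le2\sigma$. Lemma~\ref{lem:summary} and Eq.~\eqref{eq:rate} thus give
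\begin{align}\label{eq:Vbounds}
g_V\ge T_1-400\sigma,\qquad I(\Theta;V)\le2L\sigma.
\end{align}

A superscript $V$ will indicate that total correlations are computed given $V$ and then averaged over $V$. We evaluate them on fresh samples, which are conditionally independent of $V$ given $\Theta$. For any such samples $Z_1',\dots,Z_k'$,
\[
\TC(Z_1',\dots,Z_k')=\TC^V(Z_1',\dots,Z_k')+\sum_iI(Z_i';V)-I(Z_1',\dots,Z_k';V),
\]
and the last MI lies between $0$ and $I(\Theta;V)$. It follows that
\begin{align}\label{eq:cond}
\frac{T_4}4\le\frac{T_4^V}4+g_V,\qquad Q\ge Q^V+g_V-\frac snI(\Theta;V).
\end{align}

Eq.~\eqref{eq:two} implies Eq.~\eqref{eq:one} for every prior, and in particular for the law of $\Theta$ given any value of $V$. Take $B=70$, $\epsilon=6/B^2<1/801$, and $C_0=200B^5$. For $n\ge C_0\kappa s$, we can apply part (a) conditionally on $V$ to the $4s$ samples of four fresh batches. This gives $T_4^V/4\le(1+\epsilon)Q^V$. Combining it with Eqs.~\eqref{eq:Vbounds} and~\eqref{eq:cond}, we obtain
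\[
Q\ge\frac{T_4/4+\epsilon g_V}{1+\epsilon}-\frac{2Ls}{n}\,\sigma\ge T_1+\sigma\Bigl(\frac{1-400\epsilon}{1+\epsilon}-\frac{2Ls}{n}\Bigr).
\]
The first fraction in the parentheses exceeds $1/2$. The second is at most $4/C_0$, because $L\le2\sqrt\Lambda\le2\kappa$. Hence $Q\ge T_1$, which by Eq.~\eqref{eq:tc} is equivalent to Eq.~\eqref{eq:exact}. \qed

\end{document}
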